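# An Asynchronous Non-Ergodic Augmented Lagrangian Algorithm with the Optimal Rate for Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal convergence rate of asynchronous proximal splitting for separable convex problems with linear constraints. A server holds one block, and $m$ workers hold the others and report according to an arbitrary schedule. Weight the rounds by a probability vector, cut them into intervals at the reports of worker $i$, and let $\kappa_i^{-2}$ be the sum of the cubed weights of these intervals. Worker $i$ then contributes an error of order $1/\kappa_i$, or $1/\kappa_i^2$ if its function is strongly convex. We prove that, up to universal constants, the minimax error is the smallest total over all weightings. A single augmented Lagrangian algorithm attains this value at every round of every schedule, without knowing the future schedule or any bound on the delays. The matching lower bound holds even for randomized methods that know the whole schedule and never use stale information.

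## 1 Introduction

**Problem statement:** This paper concerns the problem

$$F^\star:=\min_{z=(x,y)}\Big\{F(z):=f(x)+\sum_{i=1}^m g_i(y_i)\ \ \text{s.t.}\ \ Ax+\sum_{i=1}^m B_iy_i=c\Big\},\tag{1}$$

with proper, closed and convex $f$ and $g_i$. The NEAPAL algorithms of Tran-Dinh [11] alternate between an $x$-subproblem and $m$ parallel proximal steps. Their last iterates have error $\mathcal O(1/k)$, or $\mathcal O(1/k^2)$ when all $g_i$ are strongly convex. Each iteration waits for the slowest block, and [11] leaves asynchronous variants for future work.

Once the blocks stop waiting for each other, it is unclear what should replace $k$. Workers may run at different speeds, report in bursts, or disappear for long periods. We ask what accuracy is possible *for a given schedule of reports*, and whether one algorithm can reach it for all schedules.

**Our approach:** The server keeps a virtual clock. Each worker has processed an initial segment of this clock, and the server predicts its response on the remainder. A prediction of length $\Delta$ consumes an amount proportional to $\Delta^2$ of a budget shared by all workers, and the clock advances until the budget is used up. Workers that consume much of the budget receive larger proximal weights. For the lower bound, we use minimax duality to turn the schedule into a network flow, and then hide this flow in an instance of (1).

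**Our contribution:** Let $\Phi_k$ be the explicit quantity of Definition 2.1.

(a) We give an algorithm whose error at round $k$ is $\mathcal O(\Phi_k)$ for every schedule and every $k$ (Theorem 3.1). The constant is universal. Any subset of the $g_i$ may be strongly convex.

(b) For every schedule and every $k$, we prove that all proximal methods have worst-case error $\Omega(\Phi_k)$ (Theorem 3.2). Thus foresight, randomization, fresh information and additional simultaneous queries together gain at most a constant factor.

(c) We quantify the benefit of asynchrony. With unequal speeds, the mean job time replaces the maximum, a gain of up to a factor $m$. With identical workers that take turns being slow, the gain is of exact order $\sqrt m$.

**Related work:** Synchronous methods with optimal non-ergodic rates appear in [5, 11], and our primal updates use the momentum mechanism of [11]. Asynchronous ADMM [2, 19] and projective splitting [3] are analyzed under bounded delays; see [14] for a recent ADMM variant. ARock [9] relies on independent random activations. For smooth problems, [7] removes the delay bound but measures progress in epochs in which every worker has reported. In [17], step sizes are adapted to the observed delays.

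The closest result that we know is that of Zhang and Jaillet [18]. Their primal-dual methods update blocks with prescribed, different periods, and their bounds involve averages of these periods. Fixed periods are a special case of our setting (Section 4).

For stochastic gradient methods, guarantees under arbitrary delays [6] and optimal time complexities [12, 13] are known. There, fast workers help by reducing sampling noise, which is absent from (1). Our lower bound builds on the hidden-direction technique for proximal oracles of [15, 16]. To our knowledge, matching bounds for each individual schedule were not previously available for (1).

Three other ideas influenced the analysis: Nesterov's excessive gap invariant [8], the accumulation of weights in AdaGrad [4], and the treatment of a delayed channel as a store of energy [1].

**Paper organization:** Section 2 defines the model and $\Phi_k$. Section 3 presents the algorithm and both theorems. Section 4 evaluates the rate on several schedules. The remaining proofs are in the Supplementary Material.

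**Notations:** Vector norms are Euclidean and matrix norms are spectral. We write $By:=\sum_iB_iy_i$ and $\mathrm{prox}_{\gamma g}(q):=\arg\min_y\{g(y)+\|y-q\|^2/(2\gamma)\}$. We use the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

## 2 Fundamental assumption, schedules, and optimality measure

The Lagrange function of (1) is $F(z)-\langle\lambda,Ax+By-c\rangle$. By rescaling each $y_i$, we may suppose that $\|B_i\|\le1$. Fix starting points $y_i^0$ and constants $D>0$, $R_i>0$ and $\mu_i\ge0$.

**Assumption 2.1.** The following conditions hold.

- (i) Each $g_i-\frac{\mu_i}2\|\cdot\|^2$ is convex.
- (ii) There is a saddle point $(x^\star,y^\star,\lambda^\star)$ with $\|\lambda^\star\|\le D$ and $\|y_i^0-y_i^\star\|\le R_i$ for all $i$.
- (iii) Each $\partial g_i(y_i^0)$ contains a vector of norm at most $D$.
- (iv) The function $f(x)+\frac\rho2\|Ax-q\|^2$ has a minimizer for all $\rho>0$ and all $q$.

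Condition (iii) controls a block whose worker has not yet reported. It holds whenever $y_i^0$ minimizes $g_i$, for example at $y_i^0=0$ for the $\ell_1$-norm, the elastic net and the nuclear norm. We measure accuracy by

$$\mathcal E(z):=F(z)-F^\star+2D\|Ax+By-c\|.$$

A *schedule* is any sequence $S_1,S_2,\ldots$ of subsets of $\{1,\ldots,m\}$. In round $k$, the server first computes and produces an output. Then each worker $i\in S_k$ *reports*: it returns the result of its current job and receives a new one. A job is one evaluation of a proximal operator of $g_i$, with arguments fixed when the job is handed out. The first report of a worker carries no result. In a physical system, a round ends whenever some worker finishes.

**Definition 2.1.** Let $\mathcal P_i^k$ be the partition of $\{1,\ldots,k\}$ into intervals obtained by cutting after each round $l<k$ with $i\in S_l$. For a probability vector $\pi$ on $\{1,\ldots,k\}$, the *effective iteration count* of worker $i$ is

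$$\kappa_i(\pi):=\Big(\sum_{J\in\mathcal P_i^k}\pi(J)^3\Big)^{-1/2}.$$

The *rate of the schedule* at round $k$ is

$$\Phi_k:=\min_\pi\ \sum_{i=1}^m\min\Big\{\frac{DR_i}{\kappa_i(\pi)},\ \frac{D^2}{\mu_i\,\kappa_i(\pi)^2}\Big\}.\tag{2}$$

Thus $\log\kappa_i(\pi)$ is the Rényi entropy of order three of the partition. By Jensen's inequality, $1\le\kappa_i(\pi)\le|\mathcal P_i^k|$. The workers interact in (2) only through the common weighting $\pi$.

**Lemma 2.1.** *Under Assumption 2.1, every $z\in\mathrm{dom}(F)$ satisfies*

$$\tfrac13\mathcal E(z)\le\max\{|F(z)-F^\star|,\ D\|Ax+By-c\|\}\le\mathcal E(z).$$

*Replacing $R_i$ by $\min\{R_i,2D/\mu_i\}$ preserves Assumption 2.1 and leaves $\Phi_k$ unchanged.*

Dividing $F$ by $D$ divides $\mu_i$, $\mathcal E$ and $\Phi_k$ by $D$. We therefore state the algorithm and prove the theorems under the normalization

$$D=1,\qquad \mu_iR_i\le2.\tag{3}$$

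## 3 Asynchronous non-ergodic augmented Lagrangian algorithm

### 3.1 The algorithm

The server's clock is denoted by $\theta$. For each worker, it is split as $\theta=t_i+\Delta_i'+\Delta_i$:

- The first $t_i$ units have been processed, and $y_i$ is the worker's latest result.
- The next $\Delta_i'$ units belong to the running job, whose data are $(\Delta_i',\Lambda_i',\beta_i',v_i')$.
- The last $\Delta_i$ units belong to the next job, whose data $(\Delta_i,\Lambda_i,\beta_i,v_i)$ are still being accumulated.

Here $\Lambda$ is a weighted sum of multipliers, $\beta$ is a proximal weight, and $v$ is a proximal center. The running job computes

$$y_i^+:=\mathrm{prox}_{\gamma_ig_i}\Big(\frac{t_iy_i+\Delta_i'(v_i'+B_i^\top\Lambda_i'/\beta_i')}{t_i+\Delta_i'}\Big),\qquad
\tilde y_i:=\frac{(t_i+\Delta_i')y_i^+-t_iy_i}{\Delta_i'},\tag{4}$$

where $\gamma_i:=\Delta_i'^2/(\beta_i'(t_i+\Delta_i'))$. If $\Delta_i'=0$, it returns $y_i^+:=y_i$ and $\tilde y_i:=v_i'$.

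For a trial clock increment $\nu\ge0$, let $\beta_i(\nu)$ be the larger root $b$ of

$$3R_i^2\,b\,(b-\beta_i)=\frac{\nu(\Delta_i+\nu)^2}{\theta+\nu}.\tag{5}$$

The shared budget is the scalar inequality

$$\sum_{i=1}^m\Big[\frac{(\Delta_i+\nu)^2}{\beta_i(\nu)}+\frac{\Delta_i'^2}{\beta_i'}\Big]\le(\theta+\nu)^{2/3}.\tag{6}$$

---

**Algorithm 1** (*Asynchronous non-ergodic augmented Lagrangian algorithm*)

---

1. **Initialization:** Take $x\in\mathrm{dom}(f)$ and $y_i=v_i=v_i':=y_i^0$. Set $\theta$ and all $t_i,\Delta_i,\Delta_i',\Lambda_i,\Lambda_i',\beta_i,\beta_i'$ to zero.

2. **For** $k=1,2,\ldots$ **perform** Steps 3–9.

3. (*Parameter update*) Let $\nu$ be the largest nonnegative solution of (6). If $\nu=0$, go to Step 8.

4. (*Center update*) For all $i$, set $v_i:=v_i+\frac{3(\beta_i(\nu)-\beta_i)}{3\beta_i(\nu)-\beta_i'}(y_i^0-v_i)$, and then $\beta_i:=\beta_i(\nu)$.

5. (*Prediction*) Add $\nu$ to $\theta$ and to every $\Delta_i$. Then set
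$$\hat y_i:=\frac{t_iy_i+\Delta_i'v_i'+\Delta_iv_i}{\theta},\quad
\alpha:=\nu\sum_i\frac{\Delta_i}{\beta_i},\quad
\hat\lambda:=-\frac1\alpha\sum_i\Big[\frac{\Delta_i\Lambda_i}{\beta_i}+\frac{\Delta_i'\Lambda_i'}{\beta_i'}\Big].$$

6. (*$x$-update*) Let $x$ minimize $f(x)-\langle\hat\lambda,Ax\rangle+\frac{\theta}{2\alpha}\|Ax+B\hat y-c\|^2$.

7. (*Dual step*) Set $\lambda^k:=\hat\lambda-\frac\theta\alpha(Ax+B\hat y-c)$, and add $\nu\lambda^k$ to every $\Lambda_i$.

8. (*Output*) Set $z^k:=(x,y^k)$, where $y_i^k:=y_i$ if $2\mu_it_i>3\beta_i$ and $2t_i\ge\theta$, and $y_i^k:=y_i^0+\frac{t_i}\theta(y_i-y_i^0)$ otherwise.

9. (*Reports*) For each $i\in S_k$, receive (4) and compute
$$v_i^+:=\frac{(2\beta_i-\beta_i')v_i+\beta_i'\tilde y_i+\mu_i\Delta_i'y_i^+}{2\beta_i+\mu_i\Delta_i'},\qquad\beta_i^+:=\beta_i+\frac{\mu_i\Delta_i'}3.$$
Then make the following assignments in order, and start the next job:
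$$\begin{aligned}(y_i,t_i)&:=(y_i^+,t_i+\Delta_i'),\\(\Delta_i',\Lambda_i',\beta_i',v_i')&:=(\Delta_i,\Lambda_i,\beta_i,v_i),\\(\Delta_i,\Lambda_i,\beta_i,v_i)&:=(0,0,\beta_i^+,v_i^+).\end{aligned}$$

---

We note three properties of the method.

- A round costs the server one $x$-subproblem, one scalar equation and $\mathcal O(m)$ vector operations. If images under $B_i$ are stored, a job needs one proximal step and one product with each of $B_i$ and $B_i^\top$.
- The output is not an average of past iterates. It consists of the latest subproblem solutions, some of them moved toward the starting point. If $y_i^0=0$, then $y_i^k$ is a multiple of the latest proximal output and inherits its sparsity or low rank.
- The parameters of round $k$ depend on the schedule only through $S_1,\ldots,S_{k-1}$.

### 3.2 Convergence rate

The following theorem is proved in Supplementary Document B.

**Theorem 3.1.** *Under Assumption 2.1, for every schedule and every $k\ge1$, Algorithm 1 satisfies*

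$$\mathcal E(z^k)\le 17D\,\theta_k^{-1/3}\le C\,\Phi_k,$$

*where $\theta_k$ is the clock at round $k$ and $C$ is a universal constant. Consequently,*

$$|F(z^k)-F^\star|\le C\Phi_k\qquad\text{and}\qquad\|Ax^k+By^k-c\|\le C\Phi_k/D.$$

The proof gives $C=612$ when all $\mu_i=0$, and $C=1.7\cdot10^6$ in general. We have not optimized these values. The middle expression is an accuracy certificate available during the run. The theorem holds for each schedule separately, so the schedule may even be chosen by an adversary who observes the iterates.

### 3.3 Optimality for every schedule

We compare Algorithm 1 with a more powerful class of methods. A *$Q$-query method* knows $f$, $A$, $B_i$, $c$, $y^0$, all constants, and the entire schedule. It may use randomness and unlimited computation. In round $l$, it sends up to $Q$ pairs $(\gamma,q)$ to each worker $i\in S_l$, chosen using all answers from earlier rounds. It immediately receives $\mathrm{prox}_{\gamma g_i}(q)$ and the value of $g_i$ there. Its output at round $k$ is any point computed from the answers of rounds $1,\ldots,k-1$.

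A method that must fix its queries in advance, such as Algorithm 1, belongs to this class. The next theorem is proved in Supplementary Document C.

**Theorem 3.2.** *Fix a schedule, integers $k,Q\ge1$, and constants $D,R_i,\mu_i$. There is a distribution over instances of (1) satisfying Assumption 2.1 such that the output $z$ of every $Q$-query method at round $k$ satisfies*

$$\mathcal E(z)\ge\Phi_k/100$$

*with probability at least $1/2$.*

These instances have $B_i=I$, so the bound also covers methods that solve the $y_i$-subproblems of ADMM exactly. Their dimension is large and depends on the schedule and the parameters. Together, the two theorems identify the dimension-free minimax error as $\Theta(\Phi_k)$.

## 4 Examples

**Synchronous rounds.** If all workers report in every round, then $\kappa_i\le k$, with equality for uniform $\pi$. Hence

$$\Phi_k=\sum_i\min\Big\{\frac{DR_i}k,\ \frac{D^2}{\mu_ik^2}\Big\}.$$

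This recovers the orders of both rates in [11].

**Unequal speeds.** Let worker $i$ report at times $\tau_i,2\tau_i,\ldots$, and consider a time $T\ge\max_i\tau_i$. Weighting the rounds by their durations gives $\kappa_i\ge T/\tau_i$. Every weighting gives $\kappa_i\le|\mathcal P_i^k|\le2T/\tau_i$. The optimal error is therefore

$$\Theta\Big(\sum_i\min\Big\{\frac{DR_i\tau_i}T,\ \frac{D^2\tau_i^2}{\mu_iT^2}\Big\}\Big).$$

By Theorem 3.2 for the synchronous schedule, waiting for all workers replaces each $\tau_i$ by $\max_j\tau_j$. For blocks with equal constants, this loses up to a factor of order $m$.

**A rotating straggler.** Let $m\ge2$, $R_i=R$ and $\mu_i=0$. Take $K$ phases of $L\ge\sqrt m$ rounds each, where $m$ divides $K$. In each phase, one worker reports only in the last round and the others report in every round. The slow role rotates cyclically.

At $k=KL$, uniform weights give $\kappa_i^{-2}\le K^{-2}(m^{-1}+L^{-2})$. Conversely, if $\pi$ puts mass $P_i$ on the slow phases of worker $i$, then $\kappa_i^{-1}\ge P_i^{3/2}m/K$. Since $\sum_iP_i^{3/2}\ge m^{-1/2}$,

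$$\frac{\sqrt m\,DR}K\le\Phi_k\le\frac{\sqrt{2m}\,DR}K.$$

Waiting for all workers gives order $mDR/K$. Increasing $L$ makes every worker report arbitrarily often, yet does not change the order of $\Phi_k$. So neither the number of synchronized epochs nor the numbers of reports determine the optimal rate.

**Unbounded delays.** Suppose that every worker reports infinitely often. For any $K$, we can find $K$ rounds that are separated by reports of all workers, and uniform weight on them gives $\kappa_i=K$. Hence $\Phi_k\to0$, however fast the delays grow.

Suppose instead that the job times $\tau_i$ of each worker are positive and i.i.d. with finite third moment. Weighting by duration and applying the law of large numbers shows that the rate $\Phi(T)$ at time $T$ satisfies

$$\limsup_{T\to\infty}T\,\Phi(T)\le D\sum_iR_i\sqrt{\mathbb E\tau_i^3/\mathbb E\tau_i}\quad\text{almost surely.}$$

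## 5 Conclusion

Formula (2) gives the optimal accuracy of asynchronous proximal splitting for each schedule, and Algorithm 1 attains it without foresight.

The result has the following limits. The algorithm uses the bounds $D$, $R_i$ and $\mu_i$, and the model does not charge for server time. The hard instance may depend on the schedule; a method that chooses the order of the workers at random can do better [15]. Finally, our constants are large, and we have not tested the algorithm numerically.

---

# Supplementary Material

## A Optimality bounds and properties of the parameters

### A.1 The proof of Lemma 2.1

The saddle point inequality gives $F(z)-F^\star\ge-D\|Ax+By-c\|$, which implies the first claim. The function $g_i$ has subgradients of norm at most $D$ at both $y_i^0$ and $y_i^\star$, the latter being $B_i^\top\lambda^\star$. Strong monotonicity gives $\mu_i\|y_i^0-y_i^\star\|\le2D$. Finally, $\kappa_i\ge1$ implies $2D^2/(\mu_i\kappa_i)\ge D^2/(\mu_i\kappa_i^2)$, so (2) is unchanged. $\square$

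### A.2 The parameter sequences

Put $w_i:=3\beta_i-\mu_it_i$ and $u_i:=\Delta_i^2/\beta_i$. An additional subscript $l$ denotes the value at Step 8 of round $l$, and $w_{i0}:=0$.

**Lemma A.1.** *Step 3 is well defined, (6) holds there with equality, and $\nu_1>0$. Each $\beta_i$ is nondecreasing and satisfies $\beta_i'\le\beta_i$. Moreover,*

$$R_i^2(w_{il}-w_{i,l-1})=\frac{\nu_lu_{il}}{\theta_l},\qquad\sum_iR_i^2w_{ik}\le\tfrac32\theta_k^{2/3}.\tag{7}$$

*Proof.* In round 1 we have $\beta_i(\nu)=\nu/(\sqrt3R_i)$, and (6) reads $\sqrt3\,\nu\sum_iR_i\le\nu^{2/3}$. Its largest solution is positive and gives equality. From then on, $\theta$ and all $\beta_i$ are positive.

Step 9 replaces the pair $(\Delta_i^2/\beta_i,\ \Delta_i'^2/\beta_i')$ by $(0,\ \Delta_i^2/\beta_i)$. Hence $\nu=0$ satisfies (6) in the next round. By (5), $\beta_i(\nu)\le\beta_i+(\Delta_i+\nu)/(\sqrt3R_i)$, so the left side of (6) grows at least linearly as $\nu\to\infty$. By continuity, a largest solution exists and gives equality.

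The weights $\beta_i$ never decrease, and $\beta_i'$ is an earlier value of $\beta_i$. Step 9 does not change $w_i$, so the identity in (7) is (5). Since $\sum_iu_{il}\le\theta_l^{2/3}$,

$$\sum_iR_i^2w_{ik}\le\sum_{l\le k}\nu_l\theta_l^{-1/3}\le\int_0^{\theta_k}s^{-1/3}\,ds=\tfrac32\theta_k^{2/3}.\qquad\square$$

## B Convergence analysis of Algorithm 1

For a test multiplier $\lambda$, define

$$\begin{aligned}
G_0(x;\lambda)&:=f(x)-f(x^\star)-\langle\lambda,A(x-x^\star)\rangle,\\
G_i(y;\lambda)&:=g_i(y)-g_i(y_i^\star)-\langle\lambda,B_i(y-y_i^\star)\rangle,\\
\mathcal Q_i(\lambda)&:=\frac{\beta_i}2\|v_i-y_i^\star\|^2+\langle\Lambda_i-\Delta_i\lambda,B_i(v_i-y_i^\star)\rangle+\frac{\|\Lambda_i-\Delta_i\lambda\|^2}{2\beta_i}.
\end{aligned}$$

Define $\mathcal Q_i'$ in the same way from the primed data. Both are nonnegative because $\|B_i\|\le1$. Our Lyapunov function is

$$\begin{aligned}
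\mathcal H(\lambda):={}&\theta G_0(x;\lambda)-\tfrac12\theta^{2/3}\|\lambda\|^2+\sum_i\big[t_iG_i(y_i;\lambda)+\mathcal Q_i(\lambda)+\mathcal Q_i'(\lambda)\big]\\
&+\tfrac12\sum_i\big[(2\beta_i-\beta_i')\|v_i-y_i^\star\|^2-w_i\|y_i^0-y_i^\star\|^2\big].
\end{aligned}$$

**Lemma B.1.** *At Step 8 of every round, $\mathcal H(\lambda)\le0$ for all $\lambda$. Consequently,*

$$\theta G_0(x;\lambda)+\sum_it_iG_i(y_i;\lambda)\le\big(\tfrac12\|\lambda\|^2+\tfrac34\big)\theta^{2/3}.\tag{8}$$

*Proof.* Initially $\mathcal H\equiv0$. We show that each update preserves $\mathcal H\le0$, and we omit the index $i$ when only one block is involved.

*Step 4.* In round 1 we have $v=y^0$, $\Delta=0$ and $\Lambda=0$, and $\mathcal H$ does not change. In later rounds, put $b:=3\beta-\beta'$, $\delta:=3(\beta(\nu)-\beta)$ and $\zeta:=\Lambda-\Delta\lambda$. The new center is $(bv+\delta y^0)/(b+\delta)$, and $w$ increases by $\delta$. The change in $\mathcal H(\lambda)$ is therefore

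$$-\frac{b\delta\|v-y^0\|^2}{2(b+\delta)}+\frac{\delta\langle\zeta,B(y^0-v)\rangle}{b+\delta}-\frac{\delta\|\zeta\|^2}{6\beta\beta(\nu)}
\le\frac{\delta\|\zeta\|^2}2\Big[\frac1{b(b+\delta)}-\frac1{3\beta\beta(\nu)}\Big].$$

This is nonpositive, since $b\ge2\beta$ and $b+\delta\ge2\beta(\nu)$.

*Steps 5–7.* First evaluate $\mathcal H$ at $\lambda^k$. These steps leave each $\Lambda_i-\Delta_i\lambda^k$ unchanged, and hence also $\mathcal Q_i(\lambda^k)$. The optimality condition of Step 6 is $A^\top\lambda^k\in\partial f(x_{\rm new})$, so $x_{\rm new}$ minimizes $G_0(\cdot;\lambda^k)$. Since $G_0(x^\star;\lambda^k)=0$,

$$(\theta_{\rm old}+\nu)G_0(x_{\rm new};\lambda^k)\le\theta_{\rm old}G_0(x_{\rm old};\lambda^k).$$

Thus $\mathcal H_{\rm new}(\lambda^k)\le\mathcal H_{\rm old}(\lambda^k)\le0$.

Equality in (6) cancels the quadratic terms in $\lambda$, so $\mathcal H_{\rm new}$ is affine. Using $t_i+\Delta_i'+\Delta_i=\theta$ and $Ax^\star+By^\star=c$, its gradient in terms of the updated variables is

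$$-\theta(Ax+B\hat y-c)-\sum_i\Big[\frac{\Delta_i\Lambda_i}{\beta_i}+\frac{\Delta_i'\Lambda_i'}{\beta_i'}\Big]=-\theta(Ax+B\hat y-c)+\alpha\hat\lambda-\alpha\lambda^k=0.$$

Hence $\mathcal H_{\rm new}$ is constant, and so it is nonpositive everywhere.

*Step 9.* Suppose that $\Delta'>0$, and put $\zeta':=\Lambda'-\Delta'\lambda$. By (4), the vector $(B^\top\Lambda'+\beta'(v'-\tilde y))/\Delta'$ lies in $\partial g(y^+)$. Apply the subgradient inequality at $y$ with weight $t$, and its strongly convex form at $y^\star$ with weight $\Delta'$. This gives

$$(t+\Delta')G(y^+;\lambda)-tG(y;\lambda)\le\langle\zeta',B(\tilde y-y^\star)\rangle+\beta'\langle v'-\tilde y,\tilde y-y^\star\rangle-\tfrac{\mu\Delta'}2\|y^+-y^\star\|^2.$$

We also have

$$\begin{aligned}
2\langle v'-\tilde y,\tilde y-y^\star\rangle&=\|v'-y^\star\|^2-\|\tilde y-y^\star\|^2-\|\tilde y-v'\|^2,\\
\langle\zeta',B(\tilde y-v')\rangle&\le\tfrac1{2\beta'}\|\zeta'\|^2+\tfrac{\beta'}2\|\tilde y-v'\|^2.
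\end{aligned}$$

Combining the three relations yields

$$(t+\Delta')G(y^+;\lambda)+\tfrac{\beta'}2\|\tilde y-y^\star\|^2+\tfrac{\mu\Delta'}2\|y^+-y^\star\|^2\le tG(y;\lambda)+\mathcal Q'(\lambda).\tag{9}$$

This also holds when $\Delta'=0$, since then $\Lambda'=0$.

After Step 9, the old $\mathcal Q$ has become $\mathcal Q'$. The terms containing the new center add up to $\frac12(2\beta+\mu\Delta')\|v^+-y^\star\|^2$, written with the old values of $\beta$ and $\Delta'$. By convexity, this is at most

$$\tfrac{2\beta-\beta'}2\|v-y^\star\|^2+\tfrac{\beta'}2\|\tilde y-y^\star\|^2+\tfrac{\mu\Delta'}2\|y^+-y^\star\|^2.$$

By (9), $\mathcal H(\lambda)$ does not increase.

Finally, (8) follows by dropping nonnegative terms from $\mathcal H$ and using (7). $\square$

Inequality (8) weights the blocks differently. The output rule corrects for this.

**Lemma B.2.** *For every $k\ge1$, $\mathcal E(z^k)\le17\theta_k^{-1/3}$.*

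*Proof.* All variables are taken at Step 8 of round $k$. Put

$$h_i:=\theta-t_i,\qquad U_i:=\frac{\Delta_i^2}{\beta_i}+\frac{\Delta_i'^2}{\beta_i'},\qquad\Gamma_i:=t_iG_i(y_i;\lambda^\star).$$

Then $\sum_iU_i=\theta^{2/3}$ and $\Gamma_i\ge\frac12\mu_it_i\|y_i-y_i^\star\|^2$. Since $G_0(x;\lambda^\star)\ge0$, (8) gives $\sum_i\Gamma_i\le\frac54\theta^{2/3}$. By the Cauchy–Schwarz inequality,

$$h_i^2\le(\beta_i+\beta_i')U_i\le\tfrac43\max\{w_i,\mu_it_i\}\,U_i.\tag{10}$$

Let $\|\lambda\|\le2$. Assumption 2.1(iii) gives $G_i(y_i^0;\lambda)\le3R_i$. We bound $X_i:=\theta G_i(y_i^k;\lambda)-t_iG_i(y_i;\lambda)$ in three cases, noting that $2\mu_it_i>3\beta_i$ is equivalent to $\mu_it_i>w_i$.

- If $\mu_it_i\le w_i$, then convexity and (10) give $X_i\le3R_ih_i\le\sqrt3(R_i^2w_i+U_i)$.
- If $\mu_it_i>w_i$ and $t_i<h_i$, then (10) gives $h_i\le\frac43\mu_iU_i$. By convexity and (3), $X_i\le3R_ih_i\le8U_i$.
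- If $\mu_it_i>w_i$ and $t_i\ge h_i$, then $y_i^k=y_i$. By (10),
$$X_i=h_iG_i(y_i;\lambda)\le\Gamma_i+3h_i\|y_i-y_i^\star\|\le\Gamma_i+2\sqrt{6U_i\Gamma_i}\le2\Gamma_i+6U_i.$$

In all cases $X_i\le2R_i^2w_i+8U_i+2\Gamma_i$, so $\sum_iX_i\le\frac{27}2\theta^{2/3}$. Adding (8) gives

$$\theta\big[F(z^k)-F^\star-\langle\lambda,Ax+By^k-c\rangle\big]\le\big(\tfrac{11}4+\tfrac{27}2\big)\theta^{2/3}\le17\theta^{2/3}.$$

It remains to maximize over $\|\lambda\|\le2$. $\square$

The next lemma shows that the clock, although chosen without foresight, competes with every weighting in (2).

**Lemma B.3.** *For every $k\ge1$, $\theta_k^{1/3}\Phi_k\ge10^{-5}$. If all $\mu_i=0$, then $\theta_k^{1/3}\Phi_k\ge1/36$.*

*Proof.* For $l\in J\in\mathcal P_i^k$, we have $\Delta_{il}=\sum_{j\in J,\,j\le l}\nu_j$. Comparing with an integral gives

$$\Delta_{il}^3\le3\sum_{j\in J,\ j\le l}\nu_j\Delta_{ij}^2.\tag{11}$$

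We first show that

$$\beta_{il}\ge\mu_i\theta_l/32.\tag{12}$$

If $t_{il}\ge\theta_l/3$, this follows from $3\beta_{il}\ge\mu_it_{il}$. Otherwise, one of $\Delta_{il}$ and $\Delta_{il}'$ is at least $\theta_l/3$. Sum the identity in (7) over the rounds that make up this length. By (11) and the monotonicity of $\theta$ and $\beta_i$,

$$3R_i^2\beta_{il}\ge R_i^2w_{il}\ge\frac{(\theta_l/3)^3}{3\theta_l\beta_{il}}.$$

Hence $\beta_{il}\ge\theta_l/(16R_i)$, and (3) gives (12).

Next, define

$$a_{iJ}:=\max_{l\in J}\frac{u_{il}}{\theta_l^{2/3}},\qquad H_i:=\sum_{j\le k}\frac{\nu_ju_{ij}}{\theta_j\sqrt{\beta_{ij}}}.$$

Since $(u_{il}/\theta_l^{2/3})^{3/2}=\Delta_{il}^3/(\theta_l\beta_{il}^{3/2})$, inequality (11) and monotonicity imply $\sum_Ja_{iJ}^{3/2}\le3H_i$.

Let $J^-$ be the interval preceding $J$, with $a_{iJ^-}:=0$ if there is none. During $J$, the quantity $\Delta_i'^2/\beta_i'$ equals the last value of $u_i$ in $J^-$. Equality in (6) therefore gives $1\le\sum_i(a_{iJ}+a_{iJ^-})$ for every round $l$, where $J$ is the interval of $\mathcal P_i^k$ containing $l$. Average this over $l$ with a minimizer $\pi$ of (2), and apply Hölder's inequality:

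$$1\le\sum_i\sum_{J\in\mathcal P_i^k}\pi(J)(a_{iJ}+a_{iJ^-})\le2\sum_i\Big(\frac{3H_i}{\kappa_i(\pi)}\Big)^{2/3}.\tag{13}$$

We now bound $H_i$ in two ways. Using $\beta_i\ge w_i/3$ and (7),

$$H_i\le\sqrt3R_i^2\sum_{j\le k}\frac{w_{ij}-w_{i,j-1}}{\sqrt{w_{ij}}}\le2\sqrt3R_i\sqrt{c_i},\qquad c_i:=R_i^2w_{ik}.$$

If $\mu_i>0$, then (12) also gives

$$H_i\le\sqrt{32/\mu_i}\;d_i,\qquad d_i:=\sum_{j\le k}\nu_ju_{ij}\theta_j^{-3/2}.$$

Here $\sum_ic_i\le\frac32\theta_k^{2/3}$ and $\sum_id_i\le\sum_j\nu_j\theta_j^{-5/6}\le6\theta_k^{1/6}$.

Let $\phi_i$ be the $i$th summand of (2). If $\phi_i=R_i/\kappa_i$, then $(3H_i/\kappa_i)^2\le108\phi_i^2c_i$. Otherwise $(3H_i/\kappa_i)^2\le288\phi_id_i^2$. Insert these bounds into (13) and apply Hölder's inequality to each of the two groups. With $X:=\theta_k^{1/3}\Phi_k$, we obtain

$$\tfrac12\le(162X^2)^{1/3}+(10368X)^{1/3}.$$

The right side is below $0.48$ when $X\le10^{-5}$, which proves the first claim. If all $\mu_i=0$, the second term is absent, and $X\ge1/36$. $\square$

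***The proof of Theorem 3.1.*** Combine Lemmas B.2 and B.3, undo the normalization (3), and apply Lemma 2.1. $\square$

## C Lower bound on convergence rates

We keep $D=1$.

### C.1 A flow associated with the schedule

Consider the nodes $0,\ldots,k$. Let $\mathcal A_i$ be the set of arcs $(s,t)$ with $s<t$ such that $\{s+1,\ldots,t\}$ lies in one interval of $\mathcal P_i^k$. Given numbers $\varphi_{ia}\ge0$ for $a\in\mathcal A_i$, let $\mathrm{out}_{it}$ and $\mathrm{in}_{it}$ be their sums over the arcs of $\mathcal A_i$ leaving and entering node $t$. For a probability vector $p$ on the nodes, put

$$N_i^2:=\sum_{t=0}^k\frac{\mathrm{out}_{it}^2+\mathrm{in}_{it}^2}{p_t}.$$

**Lemma C.1.** *There are $p>0$ and $\varphi\ge0$ such that the total flow of all workers is conserved at the nodes $1,\ldots,k-1$, and its value $V$ from node $0$ to node $k$ satisfies*

$$\frac V{\sqrt2}-\sum_i\frac{\mu_iN_i^2}2\ge\frac{\Phi_k}{99},\qquad N_i<R_i\quad\text{for all } i.$$

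*Proof.* Each $N_i^2$ is jointly convex and lower semicontinuous in $(p,\varphi)$. Hence $\mathcal K:=\{(p,\varphi):N_i\le R_i\text{ for all }i\}$ is convex and compact. For $\vartheta\in\mathbb R^{k+1}$ with $\vartheta_0=0$ and $\vartheta_k=1$, define

$$\Xi(p,\varphi;\vartheta):=\frac1{\sqrt2}\sum_i\sum_{a=(s,t)\in\mathcal A_i}\varphi_{ia}(\vartheta_t-\vartheta_s)-\sum_i\frac{\mu_iN_i^2}2.$$

We claim that $\max_{\mathcal K}\Xi(\cdot\,;\vartheta)\ge\Phi_k/96$ for every such $\vartheta$.

For $u\in(0,1]$, let $r(u):=\min\{t:\vartheta_t\ge u\}$. This function is nondecreasing, and $\vartheta_{r(u)-1}<u\le\vartheta_{r(u)}$. Let $\pi_l$ be the length of $r^{-1}(l)$, write $\kappa_i=\kappa_i(\pi)$, and put $p_t:=(\pi_t+\pi_{t+1})/2$ with $\pi_0=\pi_{k+1}=0$.

For $J\in\mathcal P_i^k$ with $\pi(J)>0$, the set $r^{-1}(J)$ is an interval of length $\pi(J)$. Call its midpoint $u_J$, and fix $\eta_i\ge0$. For each $h\in(0,\pi(J)/2)$, send the amount $2\eta_ih\,dh$ along the arc

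$$\big(r(u_J-h)-1,\ r(u_J+h)\big)\in\mathcal A_i.$$

The potential $\vartheta$ rises by at least $2h$ along this arc. Hence worker $i$ contributes at least $\sum_J\eta_i\pi(J)^3/6=\eta_i/(6\kappa_i^2)$ to the double sum in $\Xi$.

For $l\in J$, the quantities $\mathrm{out}_{i,l-1}$ and $\mathrm{in}_{il}$ are the integrals over $r^{-1}(l)$ of the negative and positive parts of $2\eta_i(u-u_J)$. Since $p_{l-1},p_l\ge\pi_l/2$, the Cauchy–Schwarz inequality gives

$$N_i^2\le2\sum_J\int_{r^{-1}(J)}4\eta_i^2(u-u_J)^2\,du=\frac{2\eta_i^2}{3\kappa_i^2}.$$

Optimizing over $\eta_i$ yields

$$\max_{\mathcal K}\Xi(\cdot\,;\vartheta)\ge\sum_i\max_{0\le N\le R_i}\Big\{\frac N{\sqrt{48}\,\kappa_i}-\frac{\mu_iN^2}2\Big\}\ge\frac1{96}\sum_i\min\Big\{\frac{R_i}{\kappa_i},\frac1{\mu_i\kappa_i^2}\Big\},$$

which proves the claim.

The function $\Xi$ is concave and upper semicontinuous on the compact convex set $\mathcal K$, and it is affine in $\vartheta$. By Sion's minimax theorem [10], a single $(p,\varphi)\in\mathcal K$ satisfies $\Xi\ge\Phi_k/96$ for all $\vartheta$. The coordinates $\vartheta_1,\ldots,\vartheta_{k-1}$ are free, so their coefficients vanish. This is flow conservation, and the double sum then equals $V$.

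Finally, replace $\varphi$ by $(1-\eta)\varphi$ and $p_t$ by $(1-\eta)p_t+\eta/(k+1)$. This multiplies $V$ by $1-\eta$ and each $N_i^2$ by at most $1-\eta$. A sufficiently small $\eta>0$ proves the lemma. $\square$

### C.2 The hard instances

We work in $(\mathbb R^d)^3$, with unit ball $\mathbb B$, and write its elements as $x=(x^{(1)},x^{(2)},x^{(3)})$. Fix a unit vector $e_0\in\mathbb R^d$, and draw $e_1,\ldots,e_k$ uniformly among the orthonormal systems in $e_0^\perp$. To an arc $a=(s,t)$, assign

$$b_a:=\begin{cases}(-e_s/\sqrt{p_s},\ e_t/\sqrt{p_t},\ 0)&\text{if }t<k,\\(-e_s/\sqrt{p_s},\ 0,\ e_k/\sqrt{p_k})&\text{if }t=k.\end{cases}$$

All inner products $\langle b_a,b_{a'}\rangle$ are nonnegative, and $\|\sum_a\varphi_{ia}b_a\|=N_i$.

Put $Z:=\sum_{i,a}\varphi_{ia}$. Choose $\varepsilon>0$ and then $\delta\in(0,1)$ so small that

$$N_i+\varepsilon Z\le R_i,\qquad\delta\max_a\|b_a\|\le\varepsilon,\qquad\varepsilon Z+\delta\sum_iR_i\le\frac{\Phi_k}{99}-\frac{\Phi_k}{100}.\tag{14}$$

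Define the Minkowski sum

$$Y_i:=\sum_{a\in\mathcal A_i}\varphi_{ia}\,\mathrm{conv}(\{b_a\}\cup\varepsilon\mathbb B).$$

Let $g_i(y):=\frac{\mu_i}2\|y\|^2$ on $Y_i$ and $g_i:=+\infty$ elsewhere. The remaining data are deterministic:

$$f(x):=\frac{\|x^{(1)}+x^{(2)}\|}{\sqrt2},\quad A:=-I,\quad B_i:=I,\quad c:=\Big(-\frac{Ve_0}{\sqrt{p_0}},0,0\Big),\quad y_i^0:=0.$$

Every point of $Y_i$ lies within distance $\varepsilon\sum_a\varphi_{ia}$ of some $\sum_a\varphi_a'b_a$ with $0\le\varphi_a'\le\varphi_{ia}$. Because the inner products are nonnegative, its norm is at most $N_i+\varepsilon Z\le R_i$. The origin minimizes $g_i$. Since $f$ is $1$-Lipschitz and the $Y_i$ are compact, a saddle point exists and has $\|\lambda^\star\|\le1$. Thus Assumption 2.1 holds.

For $y_i=\sum_a\varphi_{ia}b_a$, flow conservation gives $f(\sum_iy_i-c)=0$. Therefore

$$F^\star\le\tfrac12\sum_i\mu_iN_i^2.\tag{15}$$

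### C.3 The proof of Theorem 3.2

The point $\mathrm{prox}_{\gamma g_i}(q)$ is the projection of $q/(1+\gamma\mu_i)$ onto $Y_i$, and it determines the returned function value. We may thus regard every query as a projection query.

*Truncated answers.* Define $Y_i^l\subseteq Y_i$ by replacing $\mathrm{conv}(\{b_a\}\cup\varepsilon\mathbb B)$ with $\varepsilon\mathbb B$ for all arcs $a=(s,t)$ with $s\ge l$. If $i\in S_l$ and $l<k$, then $\mathcal P_i^k$ has a cut after $l$. Every arc of $\mathcal A_i$ with $s<l$ then has $t\le l$, so $Y_i^l$ depends only on $e_0,\ldots,e_l$.

Run the method with the queries of round $l$ answered by projection onto $Y_i^l$. By induction, the queries of round $l$ depend only on the random seed and on $e_0,\ldots,e_{l-1}$. The same holds with $l=k$ for the output $(x,y)$, and we count $\sum_iy_i$ as a query point of round $k$.

For a query point $q$ of round $l$, let $q_{\rm hid}$ be its componentwise projection onto $\mathrm{span}\{e_l,\ldots,e_k\}$. Let $q_\perp$ be its componentwise projection onto $\{e_0,\ldots,e_k\}^\perp$. Conditionally on the seed and on $e_0,\ldots,e_{l-1}$, the vector $q_{\rm hid}+q_\perp$ is fixed, and rotational invariance gives

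$$\mathbb E\|q_{\rm hid}\|^2\le\frac k{d-k}\|q_{\rm hid}+q_\perp\|^2.$$

By Markov's inequality, the bound

$$\|q_{\rm hid}\|\le\delta\|q_\perp\|\tag{16}$$

fails with probability at most $2k/(\delta^2(d-k))$. There are at most $mkQ+1$ query points. For large $d$, they all satisfy (16) with probability at least $1/2$. We work on this event from now on.

*The truncated answers are correct.* Let $\bar q$ be the projection of a query $q$ of round $l$ onto $Y_i^l$, and put $\xi:=q-\bar q$. If $\xi=0$, then $\bar q$ is also the projection onto $Y_i$.

Otherwise, $\bar q$ maximizes $\langle\xi,\cdot\rangle$ over $Y_i^l$, so it is a sum of maximizers over the individual summands. Hence $\bar q=\sum_a\varphi_a'b_a+\chi\xi$ with $\varphi_a'\ge0$ and $\chi\ge0$, that is,

$$(1+\chi)\xi=q-\sum_a\varphi_a'b_a.$$

For any arc $a=(s,t)$ with $s\ge l$, the nonnegative inner products, (14) and (16) give

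$$(1+\chi)\langle b_a,\xi\rangle\le\langle b_a,q\rangle=\langle b_a,q_{\rm hid}\rangle\le\varepsilon\|q_\perp\|\le\varepsilon(1+\chi)\|\xi\|.$$

So the support functions of $Y_i^l$ and $Y_i$ agree at $\xi$, and $\bar q$ is the projection of $q$ onto $Y_i$. By induction on the rounds, the truncated run coincides with the true run.

*The output is inaccurate.* We may assume that $y_i\in Y_i$ for all $i$, since otherwise $\mathcal E(z)=+\infty$. Put

$$\omega:=\sum_{t<k}\sqrt{p_t}\,e_t,\qquad\bar\omega:=(\omega,\omega,\sqrt{p_k}\,e_k).$$

Then $\|\omega\|\le1$, $\|\bar\omega\|\le\sqrt2$, and $\langle\bar\omega,b_a\rangle=0$ for every arc. Hence $|\langle\bar\omega,\sum_iy_i\rangle|\le\sqrt2\,\varepsilon Z$. With $\bar x:=\sum_iy_i-c$, inequality (16) for the output gives

$$\begin{aligned}
\sqrt2f(\bar x)&\ge\langle\omega,\bar x^{(1)}+\bar x^{(2)}\rangle\\
&=V+\Big\langle\bar\omega,\sum_iy_i\Big\rangle-\sqrt{p_k}\Big\langle e_k,\sum_iy_i^{(3)}\Big\rangle
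\ \ge\ V-\sqrt2\,\varepsilon Z-\delta\sum_iR_i.
\end{aligned}$$

Since $f$ is $1$-Lipschitz and $g_i\ge0$, we have $\mathcal E(z)\ge f(\bar x)-F^\star$. By (14), (15) and Lemma C.1,

$$\mathcal E(z)\ge\frac V{\sqrt2}-\sum_i\frac{\mu_iN_i^2}2-\varepsilon Z-\delta\sum_iR_i\ge\frac{\Phi_k}{100}.\qquad\square$$
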